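# Optimal Forest Preconditioners for Proximal Algorithms on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning a graph into forests yields a block diagonal preconditioner for proximal algorithms. Möllenhoff, Ye, Wu and Cremers proved that nested forests give the optimal condition number among partitions into two parts. We prove a lower bound that allows any number of forests. If a connected graph has $n\ge128(k+1)^4$ vertices and $(k+1)n-t>k(n-1)$ edges, where $t>0$ and $t(t-1)>k(k+1)n$, then every forest partition has condition number at least $\sqrt{1+1/k}$. Both this value and the threshold on $t$ are sharp. In particular, the optimum on large $d$-dimensional grids is $\sqrt{d/(d-1)}$. On arbitrary graphs, matroid partitioning can be suboptimal but is within a factor $\sqrt3$ of the optimum, and finding the optimum is NP-hard.

## 1 Introduction

Total-variation models in imaging and learning lead to saddle-point problems
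$$
\max_{p\in\mathbb R^{\mathcal E}}\min_{u\in\mathbb R^{\mathcal V}}\ G(u)-F^*(p)+\langle Ku,p\rangle
$$
on a weighted graph $\mathcal G=(\mathcal V,\mathcal E,\omega)$. Here $F$ and $G$ are convex, $K=\operatorname{diag}(\omega)\nabla$, and $\nabla$ is the transposed incidence matrix. Primal-dual methods can take their dual steps in the metric of a positive definite matrix $T$ [14]. A common design goal is to reduce $\kappa=\kappa(T^{-1/2}K)$, the ratio of the largest to the smallest nonzero singular value, while keeping these steps cheap.

Möllenhoff, Ye, Wu and Cremers [11] build $T$ from a partition of $\mathcal E$ into $L$ forests. If the forests are nested and exactly $\hat l$ of them span the graph, then $\kappa^2=L/\hat l$ [11, Theorem 3]. Splitting a $d$-dimensional grid into chains gives $\kappa^2=d$. Their optimality result is the lower bound $\kappa^2\ge2$ for nondegenerate partitions with $L=2$ [11, Theorem 1].

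Ye et al. [17] extended the formula for nested forests to the edges that are inactive at a solution. Both papers describe matroid partitioning [7] as giving the optimal condition number. To our knowledge, however, no lower bound has been proved for more than two forests, even on the planar grid. Additional forests can help: the three single edges of a triangle give $\kappa=1$.

In this work, we compare nested forests with all forest partitions. Our main result, Theorem 6, gives a sharp condition on the numbers of vertices and edges under which $\kappa^2\ge1+1/k$ for every $L$. It determines the optimum on large grids, tori and highly edge-connected regular graphs. We also show that optimality of matroid partitioning fails in general, bound the loss, and prove that the exact problem is NP-hard.

## 2 Forest Preconditioners and Their Spectrum

Throughout, $\mathcal G$ is connected and loopless, with positive weights, $n\ge2$ vertices and $m$ edges. Given a partition $\mathcal E=\bigsqcup_{l=1}^L\mathcal E_l$ into forests, let $K_l$ and $\nabla_l$ consist of the rows indexed by $\mathcal E_l$. The preconditioner $T$ of [11] has diagonal blocks $K_lK_l^\top$. Hence
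$$
\Pi:=K^\top T^{-1}K=\sum_{l=1}^L\Pi_l,\qquad \kappa^2=\beta/\alpha,
$$
where $\Pi_l$ is the orthogonal projection onto $\operatorname{ran}\nabla_l^\top$, and $\alpha,\beta$ are the smallest and largest eigenvalues of $\Pi$ on $\mathbf 1^\perp$. We write $\kappa_*$ for the minimum of $\kappa$ over all forest partitions, with $L$ unrestricted.

Let $a$ be the arboricity of $\mathcal G$, i.e. the least possible $L$. Let $\tau$ be the maximum number of edge-disjoint spanning trees. The theorems of Nash-Williams and Tutte [12, 15] state that $a=\lceil\gamma\rceil$ and $\tau=\lfloor\sigma\rfloor$, where
$$
\gamma=\max_{|S|\ge2}\frac{|\mathcal E(S)|}{|S|-1},\qquad
\sigma=\min_{|\mathcal P|\ge2}\frac{|\mathcal E(\mathcal P)|}{|\mathcal P|-1}.
$$
Here $\mathcal E(S)$ is the set of edges inside $S\subseteq\mathcal V$, and $\mathcal E(\mathcal P)$ is the set of edges between different parts of a vertex partition $\mathcal P$. Note that $\sigma\le m/(n-1)\le\gamma$.

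A partition is *nested* if $\operatorname{ran}\Pi_1\supseteq\dots\supseteq\operatorname{ran}\Pi_L$. The following baseline combines [11, Theorem 3] with a standard fact about matroid partitions; cf. [3, 6, 7].

**Lemma 1.** *The minimum of $\kappa^2$ over nested partitions is $a/\tau$, and it is attained with $L=a$.*

*Proof.* Nested projections commute, so $\beta=L\ge a$ and $\alpha=\hat l\le\tau$.

For attainment, fix disjoint spanning trees $\mathcal T_1,\dots,\mathcal T_\tau$. Choose a partition into $a$ forests maximizing $\sum_{l\le\tau}|\mathcal E_l\cap\mathcal T_l|$. Each $\mathcal E_l$ with $l\le\tau$ spans, since otherwise an edge of $\mathcal T_l$ could be moved into it. Now move edges to earlier forests as long as this creates no cycle. The process ends in a nested partition with $L=a$ and $\hat l=\tau$. ∎

For lower bounds, we work with individual trees. A *tree* of the partition is a component of one of its forests with at least two vertices. We denote it by its vertex set $C$; different trees may have the same vertex set. Let $b$ be the number of trees and $d_v$ the number containing $v$. Then
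$$
\Pi=D-M,\qquad D=\operatorname{diag}(d_v),\qquad M=\sum_C\frac{\mathbf 1_C\mathbf 1_C^\top}{|C|},\qquad 0\preceq M\preceq D.
$$
Thus $\Pi$ is the hypergraph Laplacian of Bolla [2]. If every tree is a single edge, $1/\kappa^2$ is the usual Laplacian eigenratio, studied for instance in [10]. Put
$$
x_v=M_{vv}=\sum_{C\ni v}\frac1{|C|},\qquad
w_v=\sum_{\substack{C,C'\ni v\\ C\ne C'}}\frac1{|C||C'|},
$$
where the second sum runs over ordered pairs of different trees.

**Lemma 2.** *Every forest partition satisfies $\alpha\le m/(n-1)\le\beta\le\max_v d_v$, $\ \alpha\le\min_v d_v$, and*
$$
\sum_vx_v=b=\sum_vd_v-m. \tag{1}
$$
*For every vertex $v$, integer $i$ and real number $0<\alpha'\le\alpha$,*
$$
w_v\ge ix_v-\frac{i(i+1)}4, \tag{2}
$$
$$
\sum_{u\ne v}M_{uv}^2\ \ge\ \sum_{C\ni v}\frac{|C|-1}{|C|^2}=x_v-x_v^2+w_v\ \ge\ \frac{x_v}2, \tag{3}
$$
$$
\sum_{u\ne v}M_{uv}^2\le(\Pi_{vv}-\alpha')(\beta-\Pi_{vv})+\frac{\alpha'\beta}n. \tag{4}
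$$

*Proof.* We have $\operatorname{tr}\Pi=\sum_C(|C|-1)=m$, $\operatorname{tr}M=b$, and $\alpha(1-1/n)\le\Pi_{vv}\le d_v(1-1/n)$. Together with $\Pi\preceq D$, these give the first assertions and (1).

Let $Y$ be a sum of independent Bernoulli variables with means $2/|C|$, one for each $C\ni v$. Then $\mathbb EY=2x_v$ and $\mathbb E[Y(Y-1)]=4w_v$. Since $Y$ is an integer, $\mathbb E[(Y-i)(Y-i-1)]\ge0$, which is (2).

For (3), use $M_{uv}^2\ge\sum_{C\ni u,v}|C|^{-2}$ and $|C|\ge2$. Finally, (4) is a diagonal entry of
$$
(\Pi-\alpha'I)(\beta I-\Pi)+\frac{\alpha'\beta}n\mathbf 1\mathbf 1^\top\succeq0 .
$$
This last step is a form of the Bhatia–Davis variance bound [1]. ∎

## 3 Optimal Combinatorial Preconditioners

Section 3.1 proves the lower bound and its sharpness. Section 3.2 treats regular grids and then general graphs. Section 3.3 concerns the complexity of finding an optimal partition.

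### 3.1 A Lower Bound for Any Number of Forests

In this subsection, $k\ge1$ is an integer and
$$
k(n-1)<m<(k+1)(n-1),\qquad n\ge128(k+1)^4. \tag{5}
$$
Set $t=(k+1)n-m$, so that $t>k+1$. For a given partition, define $j_v$ and $\theta$ by
$$
d_v=k+1+j_v,\qquad \beta=(k+1)(1+\theta).
$$
By (1),
$$
\sum_v(x_v-j_v)=t. \tag{6}
$$
We drop the vertex subscript when the vertex is fixed. Our aim is to show that, for large $t$, a partition with $\kappa^2<1+1/k$ puts every vertex in exactly $k+1$ trees.

**Lemma 3.** *Assume (5) and $\kappa^2<1+1/k$. Then $\alpha>k(1+\theta)$ and $-\frac1{k+1}<\theta<\frac1k$. Every vertex has $j\le3$. Moreover, $j\le1$ if $\theta\le\frac1{2k}$, and $j\le0$ if $\theta\le0$.*

*Proof.* The first inequality restates the hypothesis on $\kappa$. The range of $\theta$ follows from $\beta>k$ and $\alpha<k+1$. Consequently,
$$
\delta:=\frac{k(k+1)(1+\theta)^2}n<\frac1{128k(k+1)}\le\frac1{256}.
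$$
Let $e=\beta-\Pi_{vv}=x-j+(k+1)\theta$. Combining (3) and (4), with $\alpha'=k(1+\theta)$, gives
$$
x/2\le x-x^2+w\le e(1+\theta-e)+\delta. \tag{7}
$$
Hence
$$
j=x-e+(k+1)\theta\le e(1+2\theta-2e)+(k+1)\theta+2\delta
\le\frac{(1+2\theta)^2}8+(k+1)\theta+2\delta .
$$
The last expression is less than $4$, $2$ and $1$ in the three respective cases. ∎

For later use, the second inequality of (7) expands to
$$
w-2jx+j(j+1)+(2k+1)\theta(x-j)\le(k+1)\theta(1-k\theta)+\delta. \tag{8}
$$

**Lemma 4.** *Assume (5), $\kappa^2<1+1/k$ and $\theta\le\frac1{2k+1}$. Then $\beta=k+1$, every vertex lies in exactly $k+1$ trees, and $b=t$.*

*Proof.* If $\theta=0$, then $k<\alpha\le d_v\le k+1$ for all $v$, and (1) gives $b=t$. It remains to exclude $\theta\neq0$.

*Suppose $\theta>0$.* Since $\beta\le\max_v d_v$, some vertex has $j\ge1$, and Lemma 3 gives $j=1$. We apply (8) there, noting that $0<(2k+1)\theta\le1$. The left side is at least $w-x+1$ if $x\le1$, and at least $w-2x+2$ if $x\ge1$. Both quantities are at least $1/2$, by (2) with $i=1$ and $i=2$. The right side is at most
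$$
\Big(\frac{k+1}{2k+1}\Big)^2+\delta\le\frac49+\frac1{256}<\frac12,
$$
a contradiction.

*Suppose $\theta<0$.* Put $p=-k\theta$ and $q=-(k+1)\theta$, so that $0<q/2\le p<q<1$. As $\alpha>k-p$, every $d_v$ is $k$ or $k+1$. Let
$$
Z=\{v:d_v=k\},\qquad U=\{v:d_v=k+1\}.
$$
The set $U$ is nonempty because $\beta>k$. A nonzero vector supported on $U$ and orthogonal to every $\mathbf 1_C$ would be an eigenvector of $\Pi$ with eigenvalue $k+1>\beta$. Therefore
$$
b\ge|U|,\ \text{ and no two vertices of $U$ lie in exactly the same trees.} \tag{9}
$$

By (7), every vertex has $x\le\frac12+2\delta\le\frac{65}{128}$. At a vertex of $U$, (8) gives
$$
w+pq\le(p+q)x-q+\delta\le(1+4q)\delta .
$$
Thus $q^2\le10\delta<1/16$, and so $w+pq\le2\delta$. Since $\theta<0$, we have $\delta<1/(128(k+1)^2)$. Hence
$$
p<\frac1{8(k+1)},\qquad w_v<\frac1{64(k+1)^2}\quad(v\in U). \tag{10}
$$

Next, every tree $C$ satisfies
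$$
\min(|C\cap Z|,|Z\setminus C|)\le2p|C|. \tag{11}
$$
This is clear if $Z$ is empty. Otherwise take $f=\mathbf 1_{C\cap Z}-\frac{|C\cap Z|}{|Z|}\mathbf 1_Z$. Then $f\perp\mathbf 1$ and
$$
\mathbf 1_C^\top f=\|f\|^2=\frac{|C\cap Z|\,|Z\setminus C|}{|Z|}.
$$
From $f^\top Df=k\|f\|^2$ and $\alpha>k-p$ we obtain $p\|f\|^2\ge f^\top Mf\ge\|f\|^4/|C|$, which implies (11).

Call $C$ *large* if $|C\cap Z|>|Z|/2$, and *small* otherwise. The number $\ell$ of large trees is at most $2k$, since each vertex of $Z$ lies in $k$ trees. By (10) and (11), a small tree has $|C\cap U|\ge\frac78|C|$. With (9), this yields
$$
\frac78(|U|-\ell)\le\sum_C\frac{|C\cap U|}{|C|}=\sum_{v\in U}x_v\le\frac{65}{128}|U|.
$$
Hence $|U|\le2.4\,\ell$, and in particular $|Z|>n/2$. By (11), at most $4kpn<n/2$ vertices of $Z$ are missed by some large tree. Some vertex of $Z$ therefore lies in all large trees, so $\ell\le k$.

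A small tree now has $|C|\le\frac87|U|<3k$, and $|C\cap Z|\le6kp<1$ by (11). So small trees are contained in $U$. They are pairwise disjoint, because a common vertex would have $w\ge2/(9k^2)$, contrary to (10). Each vertex of $U$ thus lies in exactly one small tree and in all the large trees. Two vertices of one small tree then contradict (9). ∎

For larger $\theta$, we sum a family of test vectors over the whole graph.

**Lemma 5.** *Assume (5), $\kappa^2<1+1/k$ and $\theta>\frac1{2k+1}$. Then $t<8(k+1)^3$.*

*Proof.* Set $\eta=1/2$ if $\theta\ge\frac1{2k}$, and $\eta=2/3$ otherwise. Lemma 3 gives $\alpha>k+1-\eta>k$. Thus all $j_u\ge0$, and every $f\in\mathbb R^{\mathcal V}$ satisfies
$$
f^\top Mf-\sum_u(j_u+\eta)f_u^2\le\frac{k+1-\eta}n(\mathbf 1^\top f)^2. \tag{12}
$$
Let $\phi_u>0$ be numbers to be chosen, and put $A_u=2\phi_u-(j_u+\eta)\phi_u^2$. For a fixed vertex $v$, take $f_u=\phi_uM_{uv}\geq 0$. In the sum $f^\top Mf=\sum_C(\mathbf 1_C^\top f)^2/|C|$, use
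$$
(\mathbf 1_C^\top f)^2\ge2\,\mathbf 1_C^\top f-1\quad(v\in C),\qquad
(\mathbf 1_C^\top f)^2\ge\sum_{u\in C}f_u^2\quad(v\notin C).
$$
The left side of (12) is then at least
$$
-x_v+\sum_uM_{uv}^2\big(A_u+\phi_u^2(x_u-M_{uv})\big).
$$
Also $\mathbf 1^\top f=(M\phi)_v$. Since $0\preceq M\preceq D$, we have $\|M\phi\|^2\le(\max_u d_u)\,\phi^\top D\phi$. Summing over $v$ gives
$$
\sum_u(S_u-x_u)\le(k+1-\eta)\,\big(\max_ud_u\big)\big(\max_ud_u\phi_u^2\big), \tag{13}
$$
where
$$
S_u=\sum_vM_{uv}^2\big(A_u+\phi_u^2(x_u-M_{uv})\big).
$$
If $A_u\ge0$, then $M_{uv}\le x_u$ and (3) imply
$$
S_u\ge A_u(x_u+w_u). \tag{14}
$$

*Case $\eta=1/2$.* Choose $\phi=1/(j+\frac12)$, so that $A=\phi$. By (2) with $i=2j$, we have $x+w\ge(2j+1)(x-j/2)$. Thus (14) gives $S-x\ge x-j$. Since $d_u\le k+4$ and $d_u\phi_u^2\le4(k+1)$, equations (6) and (13) yield
$$
t\le4\big(k+\tfrac12\big)(k+4)(k+1)<8(k+1)^3 .
$$

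*Case $\eta=2/3$.* Here $j\in\{0,1\}$. We show that $S-x\ge(x-j)/2$ at each vertex $u$. If $j=0$, choose $\phi=3/2$. Then $A=3/2$ and (14) suffices.

If $j=1$, choose $\phi=2/3$, so that $A=16/27$. Let $h(s)=s(A+\phi^2(x-s))$, so that $S=\sum_vM_{uv}h(M_{uv})$. For $0\le s\le s'\le x$ with $s\le1/2$,
$$
h(s')-h(s)=(s'-s)\big(A+\phi^2(x-s'-s)\big)\ge0,
$$
because $A\ge\phi^2/2$. Hence $M_{uv}h(M_{uv})\ge\sum_{C\ni u,v}h(1/|C|)/|C|$. Applying this to each $v\ne u$ and using (3), we get
$$
S\ge Ax^2+\sum_{C\ni u}\frac{|C|-1}{|C|^2}\Big(A+\phi^2\Big(x-\frac1{|C|}\Big)\Big)
\ge A(x+w)+\frac{\phi^2w}2=\frac{16x+22w}{27}.
$$
Adding $39$ times (2) with $i=1$ to $5$ times (2) with $i=2$ gives $44w\ge49x-27$. Therefore $S-x\ge(x-1)/2$, as claimed.

Now $d_u\le k+2$ and $d_u\phi_u^2\le\frac94(k+1)$, so (6) and (13) yield
$$
t\le\tfrac92\big(k+\tfrac13\big)(k+2)(k+1)<8(k+1)^3. \qquad∎
$$

**Theorem 6.** *Let $\mathcal G$ satisfy (5), let $t=(k+1)n-m$, and partition $\mathcal G$ into any number of forests.*

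1. *If $t(t-1)>k(k+1)n$, then $\kappa^2\ge1+1/k$.*
2. *If $t\ge8(k+1)^3$, then $\kappa^2\ge(1+1/k)(1-1/t)$.*

*Proof.* The hypothesis of part 1 implies $t^2>64(k+1)^6$. So $t\ge8(k+1)^3$ in both parts. Suppose that $\kappa^2<1+1/k$. By Lemmas 4 and 5, there are exactly $t$ trees, $\Pi=(k+1)I-M$, $\beta=k+1$ and $\alpha>k$.

If two trees $C,C'$ were disjoint, the vector $f=\mathbf 1_C/|C|-\mathbf 1_{C'}/|C'|$ would satisfy $f\perp\mathbf 1$ and
$$
f^\top Mf\ge\frac1{|C|}+\frac1{|C'|}=\|f\|^2 .
$$
This would give $\alpha\le k$. Thus any two trees meet, and counting pairs gives $\binom t2\le n\binom{k+1}2$. This proves part 1.

The matrix $M$ has trace $t$ and rank at most $t$, and $M\mathbf 1=(k+1)\mathbf 1$. It therefore has an eigenvalue at least $(t-k-1)/(t-1)$ on $\mathbf 1^\perp$. Hence $\alpha\le kt/(t-1)$, which proves part 2. ∎

By Lemma 1, the bound in part 1 is attained whenever $a=k+1$ and $\tau=k$. The next theorem shows that the strict inequality in its hypothesis is necessary, and that part 2 is also sharp.

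**Theorem 7.** *For every $k\ge1$, there are arbitrarily large simple graphs with $a=k+1$, $\tau=k$ and $t(t-1)=k(k+1)n$ such that*
$$
\kappa_*^2=(1+1/k)(1-1/t).
$$

*Proof.* By Wilson's theorem [16], for all sufficiently large $t\equiv1\pmod{k(k+1)}$ there is a family of $(k+1)$-subsets of a $t$-set that covers each pair exactly once. Take its $n=t(t-1)/(k(k+1))$ members as vertices. For each point of the $t$-set, draw a path through the $s=(t-1)/k$ members containing it. Any two paths share exactly one vertex. The graph is therefore simple and connected, and it has $t(s-1)=(k+1)n-t$ edges.

Use the paths as forests. Then $D=(k+1)I$, and $M$ has the same nonzero eigenvalues as the $t\times t$ matrix $((s-1)I+\mathbf 1\mathbf 1^\top)/s$. For $n>t$, it follows that $\beta=k+1$ and $\alpha=k+1/s=kt/(t-1)$. For large $t$, this partition is optimal by Theorem 6.

Finally, Theorem 9(1) below, whose proof is independent, gives $k<\sigma\le m/(n-1)\le\gamma\le k+1$. Since $m/(n-1)<k+1$, we obtain $a=k+1$ and $\tau=k$. ∎

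### 3.2 Optimality of Nested Forests

#### 3.2.1 Regular Grids

**Theorem 8.** *Let $\mathcal G$ be the $n_1\times\dots\times n_d$ grid, with $d\ge2$, $\sum_i1/n_i\le1$ and $n\ge128d^4$. Then*
$$
\kappa_*=\sqrt{d/(d-1)}.
$$
*If instead $\mathcal G$ is a Cartesian product of $d\ge1$ cycles of lengths at least three, and $n\ge128(d+1)^4$, then $\kappa_*=\sqrt{(d+1)/d}$.*

*Proof.* We first show that $\gamma=\sigma=m/(n-1)$. This property is known to be preserved by Cartesian products [8]; we include a short argument. It suffices to find a random spanning tree containing each edge with the same probability, which is then $(n-1)/m$. Indeed, a spanning tree has at most $|S|-1$ edges in $\mathcal E(S)$ and at least $|\mathcal P|-1$ in $\mathcal E(\mathcal P)$, and we may take expectations.

Paths and cycles have such random trees. Suppose two simple graphs with $N_1,N_2\geq2$ vertices have them, with probabilities $\rho_i\in[2/N_i,1]$. In their product, take a random tree in every copy of the first factor and in one uniformly chosen copy of the second. The two types of edges appear with probabilities $\rho_1\ge\rho_2/N_1$. Exchanging the roles gives probabilities $\rho_1/N_2\le\rho_2$. A mixture of the two constructions makes them equal.

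For the grid, put $k=d-1$. Then $t=\sum_i n/n_i$ is the number of axis-parallel chains, and $d<t\le n$, so (5) holds. Exactly $n\binom d2$ pairs of chains meet, and parallel chains do not meet. Hence $\binom t2>n\binom d2$. For the product of cycles, put $k=d$. Then $t=n$, so again (5) holds and $t(t-1)>k(k+1)n$.

In both cases $a=k+1$ and $\tau=k$. Apply Theorem 6 and Lemma 1. ∎

Thus the horizontal and vertical chains of [11] are optimal among all forest partitions of any planar grid with at least $2048$ vertices and both sides at least two. For $d\ge3$, chains give $\sqrt d$, whereas the optimum decreases to $1$ as $d$ grows.

The same reasoning gives $\kappa_*^2=1+1/k$ for every simple $2k$-edge-connected graph that is regular of degree $2k$ or $2k+1$ and has $n\ge128(k+1)^4$. Here $t\in\{n,n/2\}$. Edge connectivity gives $\sigma\ge k$, and $|\mathcal E(S)|\le\frac12|S|\min(2k+1,|S|-1)$ gives $\gamma\le k+1$.

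#### 3.2.2 General Graphs

The following bounds need no assumption on the size of the graph.

**Theorem 9.** *For every connected graph and every forest partition:*

1. *We have $\beta\ge\gamma$ and $\alpha\le\sigma$. Consequently, $\gamma/\sigma\le\kappa_*^2\le a/\tau<3\kappa_*^2$.*
2. *If $L=a$, then $\kappa^2\ge a/\sigma>a/(2\tau)$. If moreover $a\le\tau+1$, then $\kappa^2\ge a/\tau$.*

*Proof.* Let $Q$ be the orthogonal projection onto the zero-sum vectors supported on $S$. The incidence vectors of the edges in $\mathcal E_l\cap\mathcal E(S)$ are independent and lie in $\operatorname{ran}Q\cap\operatorname{ran}\Pi_l$. Hence $\operatorname{tr}(Q\Pi_l)\ge|\mathcal E_l\cap\mathcal E(S)|$. Summing over $l$ gives $\beta(|S|-1)\ge|\mathcal E(S)|$.

Now let $Q$ project onto the zero-sum vectors constant on the parts of $\mathcal P$. Then
$$
\operatorname{tr}(Q\Pi_lQ)\le\operatorname{rank}(\nabla_lQ)\le|\mathcal E_l\cap\mathcal E(\mathcal P)|.
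$$
Summing gives $\alpha(|\mathcal P|-1)\le|\mathcal E(\mathcal P)|$.

If $a\ge3$, then $\gamma/\sigma>(a-1)/(\tau+1)\ge a/(3\tau)$. If $a\le2$, use $\kappa_*\ge1$. This proves part 1.

For part 2, choose $S$ with $|\mathcal E(S)|>(a-1)(|S|-1)$. Within the zero-sum vectors on $S$, the codimensions of the spans of the sets $\mathcal E_l\cap\mathcal E(S)$ add up to $a(|S|-1)-|\mathcal E(S)|<|S|-1$. These spans therefore share a nonzero vector, so $\beta=a$. Together with $\alpha\le\sigma<2\tau$, this gives the first claim.

If $a=\tau+1$, some forest does not span. A nonzero zero-sum vector constant on its components shows that $\alpha\le a-1=\tau$. The case $a=\tau$ is trivial. ∎

The case $a=2$, $\tau=1$ of part 2 recovers [11, Theorem 1] for connected graphs, after each of its two subgraphs is replaced by a spanning forest. The restriction $a\le\tau+1$ cannot be relaxed.

**Theorem 10.** *For all integers $\tau\ge1$ and $a\ge\tau+2$, there is a simple graph with these parameters for which*
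$$
\kappa_*^2=\frac\gamma\sigma=\frac a{\tau+1-1/(a-\tau)}<\frac a\tau .
$$
*The optimum is attained with $L=a$.*

*Proof.* We use a weighted form of the classical near-pencil [5]. Put $r=a-\tau$ and $N=2a$. Take a vertex class $V_0$ of size $(r-1)N$ and classes $V_1,\dots,V_r$ of size $N$. Inside each class, choose $a$ edge-disjoint spanning trees of the complete graph, and give one to each of $a$ forests. Add distinct edges between classes as follows:

- for $1\le i\le r$, forest $i$ receives one edge from $V_0$ to $V_i$;
- forest $r+1$ receives $r-1$ edges connecting $V_1,\dots,V_r$;
- each of the other $\tau-1$ forests receives $r$ edges that make it a spanning tree.

Let $\mathcal G$ be the union of these forests. On vectors that sum to zero on each class, $\Pi$ acts as $aI$.

Now let $f\perp\mathbf 1$ be constant on classes. A tree $C$ contributes $|C|^{-1}\sum_{\{u,v\}\subseteq C}(f_u-f_v)^2$ to $f^\top\Pi f$. Any two classes lie in exactly one common tree of the first $r+1$ forests, and that tree has $rN$ vertices. These forests therefore contribute $\frac n{rN}\|f\|^2=(2-1/r)\|f\|^2$. Hence $\alpha=\tau+1-1/r$ and $\beta=a$.

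A single class shows that $\gamma\ge a$. There are $(\tau+1)r-1$ edges between classes, so $\sigma\le\tau+1-1/r$. Theorem 9(1) forces equality in both, which proves all the claims. ∎

Taking $\tau=1$ and $a\to\infty$ shows that the factor $2$ in Theorem 9(2) is best possible.

### 3.3 Complexity of Optimal Partitioning

Lemma 4 turns a spectral question into one about three trees that cover each vertex twice. Such decompositions go back to Crapo [4]. A related problem, partitioning a graph into two trees of equal size, is NP-complete [13].

**Theorem 11.** *Deciding whether $\kappa_*^2\le4/3$ is NP-hard, even for simple graphs with $a=2$ and $\tau=1$.*

*Proof.* Call a partition *balanced* if it has exactly three trees, each vertex lies in two of them, and each tree misses $n/3$ vertices. We claim that, when $m=2n-3$ and $n\ge2048$, a partition has $\kappa^2\le4/3$ if and only if it is balanced.

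If $\kappa^2\le4/3$, then $\beta\le\frac43\alpha<\frac83$. Lemma 4 with $k=1$ gives $\beta=2$, three trees $C_1,C_2,C_3$, and $d_v=2$ for all $v$. Let $\Gamma$ be the Gram matrix of the vectors $\mathbf 1_{C_i}/\sqrt{|C_i|}$. It has unit diagonal and the same nonzero eigenvalues as $M$. Its eigenvalue $2$ has a unit eigenvector $\psi$ proportional to $(\sqrt{|C_i|})_i$.

The other two eigenvalues sum to $1$, and each is at most $2-\alpha\le1/2$. Thus $\Gamma=\frac12I+\frac32\psi\psi^\top$, and its diagonal forces the $|C_i|$ to be equal. Conversely, a balanced partition has $\Gamma=\frac12(I+\mathbf 1\mathbf 1^\top)$, so $\alpha=3/2$ and $\beta=2$. This proves the claim.

We reduce from the NP-complete problem [9] of deciding whether a graph $H$, with $N$ vertices and $h$ edges, has an independent set of size $s\le N$. Put $W=h+4$ and $R=2(NW+h)+700$. The graph $\mathcal G$ is made of the following blocks:

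- core blocks $B_1,B_2,B_3$ of sizes $R-sW$, $R-(N-s)W-h$ and $R$, with one edge between each pair;
- for each vertex $y$ of $H$, a block $X_y$ of size $W$, joined by one edge to each of $B_1$ and $B_2$;
- for each edge $yy'$ of $H$, a single vertex $z_{yy'}$, joined by one edge to each of $X_y$ and $X_{y'}$.

Each block with more than one vertex carries a wheel, which is the union of two edge-disjoint spanning trees. Then $n=3R>2048$ and $m=2n-3$, so $\tau=1$. Also $a=2$: split each wheel between two forests, split the three core edges as two and one, and give each forest one of the two edges attaching each later block.

Suppose a balanced partition exists. Label each vertex by the tree that misses it, so each label occurs $R$ times. A block $S$ contains $2|S|-2$ edges, and a tree meeting $S$ uses at most $|C\cap S|-1$ of them. Since $\sum_C|C\cap S|=2|S|$, only two trees meet $S$. Labels are therefore constant on blocks.

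Each core block has more than $R/2$ vertices, so we may name the trees so that $B_i$ has label $i$. Exactly $sW$ further vertices have label $1$. As $h<W$, they form $s$ blocks $X_y$ and include no $z_{yy'}$. Each $z_{yy'}$ thus lies in tree $1$, and so has a neighbor whose label is not $1$. Hence the $s$ corresponding vertices of $H$ are independent.

Conversely, let $J$ be an independent set of size $s$. Give $B_i$ label $i$, give $X_y$ label $1$ for $y\in J$, and give all other blocks label $2$. Split each wheel into two spanning trees, assigned to the two indices other than its label. Assign the remaining edges as follows:

- the edge between $B_i$ and $B_j$ goes to the third tree;
- for $y\in J$, the edges from $X_y$ to $B_1,B_2$ go to trees $2,3$, respectively;
- for $y\notin J$, they go to trees $3,1$, respectively;
- at $z_{yy'}$, one edge leading to a block of label $2$ goes to tree $1$, and the other goes to tree $3$.

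The last assignment is possible because $J$ is independent. Each non-core block is attached to each of its two trees by a single edge, so the result is a balanced partition. ∎

## 4 Conclusion

We extended the optimality theorem of [11] from two forests to arbitrarily many, with a sharp threshold on the number of edges. This gives the exact optimum on large grids and tori in every dimension. On general graphs, nested forests approximate $\kappa_*$ within a factor $\sqrt3$, no guarantee below $\sqrt2$ holds for them, and exact optimization is NP-hard.

The size condition in (5) has not been optimized, and the exact worst-case factor between $\sqrt2$ and $\sqrt3$ remains open. Our lower bounds concern the unscaled blocks $K_lK_l^\top$ used in [11, 17]. This restriction matters, since freely rescaling the blocks lets one spanning tree dominate $\Pi$ and drives $\kappa$ to $1$. Finally, the results concern the condition number only; running time also depends on the cost of the proximal steps.
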